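# The Cost of Halving Exploitability: Last-Iterate Rates of Reward Transformation in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reward Transformation (RT) framework approaches a Nash equilibrium through a sequence of regularized subproblems, each centered at the solution of the previous one. The adaptive method of Ren et al. (2025) bases its linear rate on repeated halvings of exploitability. We ask how many subproblems one halving costs. In matrix games the number is bounded.

In extensive-form games, we show that reaching exploitability $\delta$ can take almost $\delta^{-2}$ subproblems in one fixed game. This holds even if every subproblem is solved exactly, and for every rule that adapts the weight within a prescribed bounded range. With a constant weight, every exponent $a\in(1/2,3/4)$ occurs as an exact rate $n^{-a+o(1)}$ in a $3\times3$ game with an outside option. The bound $\delta^{-2}$ has the optimal exponent among games with a full-reach equilibrium. For arbitrary two-player zero-sum games with perfect recall, we prove last-iterate convergence with at most $O(\delta^{-3})$ iterates above exploitability $\delta$, and linear convergence whenever the limit is strictly complementary.

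## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al., 2007) solves Extensive-Form Games (EFGs) by running a separate learner at each information set. Its guarantee concerns the average strategy. To make the current strategy converge to a Nash equilibrium (NE), the RT framework penalizes distance from a reference strategy, solves the penalized problem, and moves the reference to the solution (Perolat et al., 2021; Meng et al., 2023). These subproblems are called SCCPs, after the strongly convex-concave problems that arise in Normal-Form Games (NFGs).

Ren et al. (2025) use a Euclidean penalty that is local to each information set, and let exploitability control the outer loop. Each time exploitability halves, their algorithm accepts a new reference. The error after $k$ such events is $O(2^{-k})$, which is the basis of their claim of linear convergence in NFGs and EFGs.

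However, this gives a linear rate only if the halvings keep arriving at a steady pace. We therefore ask: **how many SCCPs does it take to halve exploitability?** We grant the method its own idealization, that every SCCP is solved exactly (Ren et al., 2025, Assumption 1). Our contributions are as follows:

- We construct, for every $b<4$, a fixed EFG in which $k$ halvings need $\Omega(b^k)$ SCCPs, however the weight is adapted within its range. Exact RT is therefore not linearly convergent in EFGs.
- We determine the exact polynomial rate in these games for a constant weight. The exponent varies continuously with a payoff parameter. We also show that backing the penalty up the tree gives the rate $\Theta(n^{-1/2})$, already in rock-paper-scissors with an outside option.
- We prove that $O(4^k)$ SCCPs suffice if the game has a full-reach NE, as our examples do, and that $O(8^k)$ suffice in every game. The rate is linear if the limit is strictly complementary.

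Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 the questions that remain. Longer proofs are in the appendices.

## 2 Related Work

### 2.1 Last-Iterate Convergence in Saddle-Point Optimization

In NFGs, exact RT is the proximal point method, which converges linearly on polyhedral problems (Rockafellar, 1976; Luque, 1984). The same holds in EFGs if the penalty is the Euclidean distance between sequence-form vectors. Polyhedral error bounds also give linear rates for restarted smoothing (Gilpin et al., 2012) and optimistic gradient descent (Wei et al., 2021). For variants of regret matching in matrix games, linear rates are known with restarts (Cai et al., 2025) and without them (Li and Huang, 2026).

Less is known for local updates in EFGs. Lee et al. (2021) prove a linear rate for dilated entropy when the NE is unique, but give no rate for the dilated Euclidean regularizer. Zhang et al. (2025) prove a $T^{-1/2}$ best-iterate rate for predictive CFR variants when a full-reach NE exists. Our potential function uses the same weighting by equilibrium reach probabilities, and Theorem 2(ii) is the proximal analogue of their result. Theorem 2(i) needs no reach assumption.

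### 2.2 Lower Bounds for the Last Iterate

The lower bounds of Golowich et al. (2020) and Cai et al. (2024) choose the instance after the horizon, so they are compatible with a linear rate in each fixed game. Azizian et al. (2024) obtain sublinear rates on fixed problems for non-Euclidean Bregman methods with boundary solutions. In our examples the game is fixed and every local regularizer is Euclidean. To our knowledge, these are the first polynomial lower bounds for exact RT in a fixed game. The proof borrows two classical ideas from mechanics: motion under a strong constraining force (Rubin and Ungar, 1957) and averaging over a period.

## 3 Preliminaries

### 3.1 Basic Notation

Norms are Euclidean, and $\Pi_S$ is the projection onto $S$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$.

### 3.2 Extensive-Form Games and Counterfactual Values

We consider finite two-player zero-sum EFGs with perfect recall. Let $\mathcal I$ contain the information sets of both players, and let $pI$ be the parent sequence of $I$. A behavior profile $\sigma$ has sequence form $q$, where $q(\emptyset)=1$ and $q(Ia)=q(pI)\sigma_I(a)$. A second profile is written $z$, with behavior form $\zeta$. For the sequence-form payoff matrix $U$, set

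$$\Gamma(z,q)=z_1^\top Uq_2-q_1^\top Uz_2=-\Gamma(q,z),\qquad \epsilon(q)=\max_z\Gamma(z,q).$$

Thus $\epsilon$ is exploitability, and $z$ belongs to the NE set $\mathcal Q^*$ exactly when $\Gamma(z,q)\ge0$ for all $q$. Let $v_I(\sigma)$ be the vector of counterfactual values at $I$. The laminar decomposition (Zinkevich et al., 2007; Farina et al., 2019) states that

$$\Gamma(z,q)=\sum_{I\in\mathcal I}z(pI)\,\langle v_I(\sigma),\zeta_I-\sigma_I\rangle.\tag{1}$$

An NE $z$ has *full reach* if $z(pI)>0$ for all $I$. It is *strictly complementary* if $\Gamma(z,q)>0$ whenever $q$ has a positive entry outside the support of $z$. We use two facts about the sequence-form linear program.

- **Error bound** (Hoffman, 1952). We have $\epsilon(q)\asymp\operatorname{dist}(q,\mathcal Q^*)$.
- **Strict complementarity** (Goldman and Tucker, 1956). Some NE $z^\circ$ satisfies $\Gamma(z^\circ,q)\gtrsim\sum_{s:\,z^\circ(s)=0}q(s)$ for all $q$.

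### 3.3 Reward Transformation Framework

Given a reference $\sigma^n$, Algorithm 1 of Ren et al. (2025) adds $w_n\mu(\sigma_I-\sigma^n_I)$ to the loss at $I$ and passes only the unpenalized value to the parent. The SCCP is solved when no action has positive immediate regret. Taking the solution as the next reference gives

$$\sigma_I^{n+1}=\Pi_{\Delta(A(I))}\big(\sigma^n_I+\eta_n v_I(\sigma^{n+1})\big)\quad(I\in\mathcal I),\qquad \eta_n=\frac1{w_n\mu}.\tag{2}$$

We call this iteration *exact RT*. A solution of (2) exists by Brouwer's theorem. If there are several, our results hold for every choice.

We allow any weights $w_n\in[1/W,W]$, which may depend on the history. The adaptive rule of Ren et al. uses $w_n\in\{1/2,1,2\}$, so $W=2$. A constant weight corresponds to $W=1$. We write $\epsilon_n=\epsilon(q^n)$ and $d_I^n=\sigma_I^{n+1}-\sigma_I^n$.

## 4 Convergence Analysis in the RT Framework

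In this section, implied constants depend on the game, $\mu$ and $W$. We do not use the convergence argument of Ren et al. (2025, Sections 4.2 and 6.2). Its constant decrease per SCCP would force finite termination. That already fails in matching pennies, where (2) is an invertible linear map near the NE.

### 4.1 A Descent Inequality

Define $D(z,\sigma)=\sum_I z(pI)\|\zeta_I-\sigma_I\|^2$. This function is continuous in $z$ and at most $2|\mathcal I|$.

**Lemma 1.** *For every profile $z$, exact RT satisfies*

$$\eta_n\Gamma(z,q^{n+1})\le\sqrt2\sum_I z(pI)\|d^n_I\|,\tag{3}$$

$$2\eta_n\Gamma(z,q^{n+1})+\sum_I z(pI)\|d_I^n\|^2\le D(z,\sigma^n)-D(z,\sigma^{n+1}).\tag{4}$$

*Moreover, if $z_{\min}$ is the least positive entry of $z$, then for every $\sigma$,*

$$\|z-q\|^2\lesssim D(z,\sigma)\lesssim\min\{\|z-q\|,\ \|z-q\|^2/z_{\min}\}.\tag{5}$$

**Proof.** The projection in (2) gives

$$\eta_n\langle v_I(\sigma^{n+1}),\zeta_I-\sigma_I^{n+1}\rangle\le\langle d_I^n,\zeta_I-\sigma_I^{n+1}\rangle.$$

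The right side is at most $\sqrt2\|d_I^n\|$, and it equals $\frac12(\|\zeta_I-\sigma_I^n\|^2-\|\zeta_I-\sigma_I^{n+1}\|^2-\|d_I^n\|^2)$. Summing by (1) proves (3) and (4). Next,

$$z(Ia)-q(Ia)=z(pI)\big(\zeta_I(a)-\sigma_I(a)\big)+\big(z(pI)-q(pI)\big)\sigma_I(a).\tag{6}$$

This gives $z(pI)\|\zeta_I-\sigma_I\|\lesssim\|z-q\|$. By induction down the tree, it also gives $\|z-q\|\lesssim\sum_Iz(pI)\|\zeta_I-\sigma_I\|$. These two bounds imply (5). ∎

### 4.2 Last-Iterate Convergence of Exact RT

**Theorem 2 (Upper Bounds for Exact RT).** *Run exact RT from any reference.*

1. *(i) In every game, $q^n$ converges to an NE, and $\#\{n:\epsilon_n>\delta\}=O(\delta^{-3})$.*
2. *(ii) If the game has a full-reach NE, then $\sum_n\epsilon_n^2=O(1)$, so this count is $O(\delta^{-2})$.*
3. *(iii) If the limit is strictly complementary, then $\epsilon_n$ decays geometrically. This holds in particular if the NE is unique in sequence form.*

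For part (ii), sum (4) at a full-reach NE to bound $\sum_n\sum_I\|d_I^n\|^2$, and then apply (3). Parts (i) and (iii) are proved in Appendix A.

### 4.3 The Bottleneck of Local Regularization

In an NFG, $D$ is the squared Euclidean distance, and Lemma 1 with the error bound gives a bounded number of SCCPs per halving. In an EFG, an information set can lose all its reach in the limit while the action leading to it remains a best response. The strategy there then has almost no influence on the opponent, whose errors are corrected more and more slowly. The next section shows that this can go on forever.

## 5 Polynomial Lower Bounds in EFGs

### 5.1 A Game with an Outside Option

Player 1 chooses *In* or one of $m\ge1$ identical actions *Out*. Out ends the game with payoff $0$. After In, the players simultaneously choose one of three actions each.

To define the payoffs, fix mixed actions $x^\circ,y^\circ$ within distance $1/10$ of uniform. Let $B_1,B_2$ be $3\times2$ matrices whose columns are orthonormal and orthogonal to $\mathbf 1$. Write the mixed actions after In as $x^\circ+B_1x$ and $y^\circ+B_2y$. Then $x$ and $y$ range over triangles $\mathcal X,\mathcal Y\subset\mathbb R^2$, each containing the disc of radius $3/10$ about the origin. Player 1 receives

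$$\langle x,My\rangle,\qquad M=\operatorname{diag}(1,\rho),\quad\rho\ge1.$$

This function is biaffine, so it comes from a $3\times3$ payoff matrix. The *basic game* has $m=1$ and uniform $x^\circ,y^\circ$. For $\rho=1$ and suitable $B_1,B_2$, its subgame is rock-paper-scissors scaled by $1/\sqrt3$.

Let $\lambda$ be the probability of In. Every profile with $x=y=0$ is an NE, so the game has a full-reach NE. If the Out actions start with equal probabilities, they keep equal probabilities. With $c=m/(m+1)$ and primes denoting the next reference, (2) becomes

$$\begin{aligned}
x'&=\Pi_{\mathcal X}(x+\eta My'),\qquad y'=\Pi_{\mathcal Y}(y-\eta\lambda'Mx'),\\
\lambda'&=\Pi_{[0,1]}\Big(\lambda+c\eta\langle x',My'\rangle-\tfrac{\kappa c}2\|x'-x\|^2\Big),
\end{aligned}\tag{7}$$

where $\kappa=0$. The case $\kappa=1$ is used in Section 5.4, and only with $W=1$.

The idea behind the construction is mechanical. The point $M^{-1}x$ moves with velocity $y$, and $\lambda$ supplies the force that holds it near an ellipse. Each SCCP reduces both the speed and the size of the ellipse. If the ellipse is eccentric, much more speed is lost at its sharp ends. The rotation then slows down, and the dissipation slows with it.

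### 5.2 The Slow Regime

For a state $(\lambda,x,y)$, put

$$X=\|x\|,\quad Y=\|y\|,\quad k=\|Mx\|^2,\quad f=\|My\|^2,\quad \omega=Y/X,\quad\theta=Y/X^3,$$

$$s=\langle x,My\rangle-\frac{\kappa\eta f}2,\qquad \xi=\Big(\frac{\lambda k}f-1,\ \frac{s\sqrt{ck}}f\Big),$$

$$E=Y^2+\lambda^2/c,\qquad H=X^2-2\lambda/c.$$

The vector $\xi$ measures the deviation from steady motion along the ellipse. A state is *$\tau$-regular* if

$$0<X\le1/10,\qquad 0<\theta\le\tau^2,\qquad\|\xi\|\le\tau.$$

It is a *$\tau$-start* if also $X\le1/20$ and $\theta\le\tau^2/2$.

In Lemmas 3 and 4, implied constants depend only on $\rho,\mu,W$, and not on $m,x^\circ,y^\circ$ or $\tau$. In a regular state, $k\asymp X^2$, $f\asymp Y^2$, $\lambda=O(\omega^2)$ and $\omega=\theta X^2$. Therefore

$$E=Y^2(1+O(\tau)),\qquad H=X^2(1+O(\tau)).\tag{8}$$

**Lemma 3 (One SCCP).** *There is $b_0>0$ such that, for all sufficiently small $\tau$, every solution of (7) from a $\tau$-regular state satisfies*

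$$x'=x+\eta My',\qquad y'=y+O(\omega Y),\tag{9}$$

$$\|\xi'\|\le(1-b_0X^2)\|\xi\|+O(\theta X^2)\le\tau,\tag{10}$$

$$E-E'=(1+\kappa)\eta^2\frac{f^2}k(1+O(\tau)),\qquad H-H'=(1-\kappa)\eta^2f\,(1+O(\tau)).\tag{11}$$

The proof is in Appendix B. Averaging the two losses in (11) over one revolution leads to the ratio

$$\gamma(\rho)=\rho^2\,\frac{\int_0^{2\pi}g(\varphi)^{-5/2}\,d\varphi}{\int_0^{2\pi}g(\varphi)^{-1/2}\,d\varphi},\qquad g(\varphi)=\cos^2\varphi+\rho^2\sin^2\varphi.$$

This function is continuous, and $\gamma(1)=1$. Since $g\ge1$ everywhere and $g\le2$ on $[0,1/\rho]$, we have $\gamma(\rho)\ge2^{-5/2}\rho/(2\pi)$. Thus $\gamma$ takes every value in $[1,\infty)$.

**Lemma 4 (Persistence of the Slow Regime).** *Suppose that $\kappa=0$ and $3<\gamma'<\gamma(\rho)/W^2$, or that $\kappa=1$ and $W=1$. Let $\tau$ be sufficiently small in terms of $\rho,\mu,W,\gamma'$. Then every trajectory from a $\tau$-start remains $\tau$-regular, and*

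$$\epsilon_n^2\asymp E_n,\qquad\log(E_n/E_{n+1})\asymp E_n/H_n.\tag{12}$$

*If $\kappa=0$, then $E_n/H_n^{\gamma'}\le2E_0/H_0^{\gamma'}$. If $\kappa=0$ and $W=1$, then $H_n=E_n^{1/\gamma(\rho)+o(1)}$.*

The proof is in Appendix C.

### 5.3 Polynomial Last-Iterate Rates of Exact RT

**Theorem 5 (Lower Bounds for Exact RT).** *Fix $\mu>0$.*

1. *(i) For every $a>1/2$ and $W\ge1$, there is $\rho$ such that $\epsilon_n=\Omega(n^{-a})$, uniformly over all weight sequences in $[1/W,W]$.*
2. *(ii) If $W=1$ and $\gamma=\gamma(\rho)>3$, then*
$$\epsilon_n=n^{-a+o(1)},\qquad a=\frac{\gamma}{2(\gamma-1)}.$$
*In particular, every $a\in(1/2,3/4)$ occurs.*

*Both statements hold in the basic game, which does not depend on $\mu$, for a nonempty open set of initial references. For suitable $m,x^\circ,y^\circ$, they hold from the uniform reference.*

**Proof.** We use the following observation, for $\beta>0$. If $\log(E_n/E_{n+1})=O(E_n^\beta)$, then $E_n^{-\beta}$ has bounded increments, so $E_n=\Omega(n^{-1/\beta})$. If $\log(E_n/E_{n+1})=\Omega(E_n^\beta)$, these increments are bounded away from zero, so $E_n=O(n^{-1/\beta})$.

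For (i), choose $\gamma'>3$ with $\gamma'/(2(\gamma'-1))\le a$, and then $\rho$ with $\gamma(\rho)>W^2\gamma'$. From a fixed $\tau$-start, Lemma 4 gives $\log(E_n/E_{n+1})=O(E_n^{1-1/\gamma'})$. The observation and $\epsilon_n^2\asymp E_n$ prove the claim.

For (ii), Lemma 4 gives $\log(E_n/E_{n+1})=E_n^{1-1/\gamma+o(1)}$. Apply the observation with $\beta$ approaching $1-1/\gamma$ from each side.

It remains to find $\tau$-starts. Consider

$$x=(r,0),\qquad y=(0,t),\qquad\lambda=\rho^2t^2/r^2.$$

Here $\xi=(0,-\kappa\eta\sqrt c\,r/2)$ and $\theta=t/r^3$. Choose $r>0$ small and then $t>0$ small. All defining inequalities are then strict, so a neighborhood of this state consists of $\tau$-starts. This settles the basic game.

For the uniform reference, take $m$ large and $t=r/(\rho\sqrt{m+1})$, so that $\lambda=1/(m+1)$. Set $x^\circ=\mathbf 1/3-B_1x$ and $y^\circ=\mathbf 1/3-B_2y$. The displayed state is now the uniform profile. ∎

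By part (i), $j$ halvings require $\Omega(2^{j/a})$ SCCPs, and $2^{1/a}$ can be arbitrarily close to $4$. By Theorem 2(ii), $O(4^j)$ suffice in every game with a full-reach NE. The base $4$ is therefore optimal for this class.

### 5.4 Dilated Regularization

One might suspect that the slowdown comes from withholding the penalty from parent information sets. The alternative is the dilated SCCP of Meng et al. (2023), discussed by Ren et al. (2025, Section 6.1). With unit dilation weights, it charges each player $\frac\mu2\sum_Iq(pI)\|\sigma_I-\sigma_I^n\|^2$ over that player's information sets.

**Theorem 6 (Exact Rate under Dilated Regularization).** *Fix $\mu>0$ and $\rho\ge1$. With the dilated penalty and a constant weight, $\epsilon_n=\Theta(n^{-1/2})$. This holds for the same two kinds of initial reference as in Theorem 5.*

**Proof.** Computing regularized best responses bottom-up subtracts $\frac\mu2\|x'-x\|^2$ from the value of In. This gives (7) with $\kappa=1$. Use the $\tau$-starts constructed above. By (11), $H_n$ is constant, so (12) gives $\log(E_n/E_{n+1})=\Theta(E_n)$. The observation with $\beta=1$ yields $E_n=\Theta(1/n)$. ∎

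## 6 Conclusion and Future Work

A halving of exploitability costs a bounded number of SCCPs in matrix games. In a fixed EFG, the total cost can grow by a factor of almost four with each further halving. Neither weights in a bounded range nor the dilated penalty prevent this.

Two questions remain open. First, for games without a full-reach NE, we only place the worst-case exponent of $1/\delta$ between $2$ and $3$. Second, our results concern exact SCCP solutions. They do not determine the rate of an implementation that changes the reference partway through an inner loop.

## Appendix A. Proof of Theorem 2

**Part (i).** Scale the payoffs and $\mu$ together so that $\epsilon\le1$. Let $S$ be the support of $z^\circ$, and put $o_n=\sum_{s\notin S}q^n(s)$. Summing (4) at $z^\circ$ gives $\sum_no_n=O(1)$. We prove the following claim.

> If $0<\delta\le1$ and $\epsilon_j\le2\delta$, then at most $O(\delta^{-3})$ indices $n\ge j$ have $\epsilon_n>\delta$.

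*Step 1: the coordinates in $S$ move little.* Let $\bar z$ be the NE nearest to $q^j$, and let $z=(1-\delta)\bar z+\delta z^\circ\in\mathcal Q^*$. The error bound and (5) give $D(z,\sigma^j)\lesssim\delta$. By (4) and (5),

$$\|q^n-z\|^2\lesssim\delta\quad(n\ge j),\qquad\sum_{n\ge j}\sum_Iz(pI)\|d_I^n\|^2\lesssim\delta.$$

If $pI\in S$, then $z(pI)\gtrsim\delta$. Hence, for $n\ge j$,

$$q^n(pI)^2\le2z(pI)^2+2\|q^n-z\|^2\lesssim z(pI).$$

The set $S$ is closed under taking prefixes. Applying (6) inductively to the pair $q^n,q^{n+1}$ therefore gives

$$\sum_{n\ge j}\sum_{s\in S}\big(q^{n+1}(s)-q^n(s)\big)^2\lesssim\sum_{n\ge j}\sum_{I:\,pI\in S}q^n(pI)^2\|d_I^n\|^2\lesssim\delta.\tag{13}$$

*Step 2: no deviation stays profitable for long.* Fix a pure profile $b$. Let $h_n$ be the linear form $\Gamma(b,\cdot)$ evaluated at $q^n$ with its entries outside $S$ set to zero. Then $|h_n-\Gamma(b,q^n)|\lesssim o_n$. Summing (4) at $b$ shows that $\sum_{n\in J}\eta_{n-1}h_n\le O(1)$ for every interval $J$ of positive integers. Thus every run of consecutive indices with $h_n>\delta/4$ has length $O(1/\delta)$.

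*Step 3: counting runs.* Among indices $n\ge j$, consider the maximal such runs that contain a value above $\delta/2$. Unless a run starts at $j$, the sequence $h_n$ rises by at least $\delta/4$ within $O(1/\delta)$ steps of the index preceding it. By Cauchy–Schwarz, this contributes $\Omega(\delta^3)$ to $\sum_{n\ge j}(h_{n+1}-h_n)^2$. Different runs use disjoint increments, and the sum is $O(\delta)$ by (13). There are therefore $O(\delta^{-2})$ such runs, containing $O(\delta^{-3})$ indices in total.

If $\epsilon_n>\delta$, then either $h_n>\delta/2$ for one of the finitely many pure profiles, or $o_n\gtrsim\delta$. The latter happens $O(1/\delta)$ times. This proves the claim.

Apply the claim successively with $\delta=1/2,1/4,\dots$. The first index with $\epsilon_n\le\delta$ is $O(\delta^{-3})$, and one more application bounds the number of later indices with $\epsilon_n>\delta$. In particular, $\epsilon_n\to0$.

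Any limit point $z$ of $(q^n)$ is thus an NE. The sequence $D(z,\sigma^n)$ is nonincreasing by (4), and tends to zero along a subsequence by (5). Hence $q^n\to z$.

**Part (iii).** Here constants may also depend on the limit $z^\infty$. Let $S$ be its support. Since $\Gamma(z^\infty,z)=0$ for every NE $z$, all equilibria are supported in $S$.

For large $n$, every pure maximizer $b$ of $\Gamma(\cdot,q^{n+1})$ also maximizes $\Gamma(\cdot,z^\infty)$. Then $\Gamma(z^\infty,b)=0$, so $b$ is supported in $S$. By (3),

$$\epsilon_{n+1}^2\lesssim\sum_{I:\,pI\in S}\|d_I^n\|^2.$$

Let $e_n=\min_{z\in\mathcal Q^*}D(z,\sigma^n)$. By (5), $e_n\to0$ and the minimizers tend to $z^\infty$. Their entries on $S$ are thus eventually bounded below, and (4) gives $e_n-e_{n+1}\gtrsim\epsilon_{n+1}^2$.

The NE nearest to $q^n$ also tends to $z^\infty$, so its least positive entry is eventually bounded below. Then (5) and the error bound give $e_n\asymp\epsilon_n^2$. Hence $e_n-e_{n+1}\gtrsim e_{n+1}$ for large $n$, which is geometric decay. Finally, a unique NE equals $z^\circ$ and so is strictly complementary. ∎

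## Appendix B. Proof of Lemma 3

*Step 1: rough bounds.* Test the projection inequalities for $\lambda'$ and $y'$ in (7) against $0$:

$$\lambda'(\lambda'-\lambda)/c\le\eta\lambda'\langle x',My'\rangle,\qquad\langle y',y'-y\rangle\le-\eta\lambda'\langle x',My'\rangle.$$

Adding them and applying Cauchy–Schwarz gives $E'\le E$. By (8), $\lambda'$ and $Y'$ are $O(Y)$. For small $\tau$, the projections onto $\mathcal X$ and $\mathcal Y$ are therefore inactive, and $\lambda'<1$. Thus

$$x'-x=\eta My'=O(\omega X),\qquad y'-y=-\eta\lambda'Mx',\qquad\lambda'=\max\{0,\lambda+c\eta s'\}.$$

The first two identities give

$$s'-s=\eta\langle My',My\rangle-\tfrac{\kappa\eta}2(f'-f)-\eta\lambda'k'.\tag{14}$$

Regularity gives $|s|=O(Y^2/X)=O(\omega^2)$. By (14), $s'\le s+O(Y^2)\le O(\omega^2)$, so $\lambda'=O(\omega^2)$. Consequently $y'-y=O(\omega^2X)=O(\omega Y)$, which proves (9). In particular, $k'/k$ and $f'/f$ are both $1+O(\omega)$.

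*Step 2: contraction of $\xi$.* Equation (14) now reads

$$s'-s=\eta f'(1+O(\omega))-\eta\lambda'k'.$$

Multiply it by $\sqrt{ck'}/f'$, and multiply the update of $\lambda$ by $k'/f'$. With $h=\eta\sqrt{ck'}\asymp X$, we obtain

$$\xi_1'=\max\{-1,\ \hat\xi_1+h\xi_2'\},\qquad\xi_2'=\hat\xi_2-h\xi_1',\qquad\text{where }\hat\xi=\xi+O(\omega).$$

If $\xi_1'=-1$, then

$$-1\ge\hat\xi_1+h\hat\xi_2+h^2\ge\hat\xi_1-\hat\xi_2^2/4,$$

which is impossible for small $\tau$. Hence $\lambda'>0$ and $\hat\xi=(\xi_1'-h\xi_2',\ \xi_2'+h\xi_1')$. It follows that

$$\|\xi'\|=\|\hat\xi\|/\sqrt{1+h^2}.$$

Since $h\asymp X\le1/10$ and $\omega=\theta X^2$, this gives the first inequality of (10). The second follows from $\|\xi\|\le\tau$ and $\theta\le\tau^2$ when $\tau$ is small.

*Step 3: the two losses.* Use the identity $\|u'\|^2-\|u\|^2=2\langle u',u'-u\rangle-\|u'-u\|^2$ for $u=x,y,\lambda$. The terms containing $\langle x',My'\rangle$ cancel, leaving

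$$H-H'=(1-\kappa)\eta^2f',$$

$$\begin{aligned}
E-E'&=\|y'-y\|^2+\frac{(\lambda'-\lambda)^2}c+\kappa\eta^2\lambda'f'\\
&=\eta^2\frac{f'^2}{k'}\Big[(1+\xi_1')^2+\xi_2'^2+\kappa(1+\xi_1')\Big].
\end{aligned}$$

Together with $\|\xi'\|\le\tau$, these identities prove (11). ∎

## Appendix C. Proof of Lemma 4

*Step 1: motion in a regular state.* Write $x=X(\cos\varphi,\sin\varphi)$, so that $k=X^2g$ with $g=g(\varphi)$. We have $|\langle Mx,y\rangle|=O(Y^2/X)=O(\tau XY)$, so $y$ is nearly orthogonal to $Mx$:

$$y=\pm Yg^{-1/2}(-\rho\sin\varphi,\cos\varphi)+O(\tau Y).$$

By (9), consecutive regular states have the same sign. We take it to be $+$, the other case being symmetric. Then

$$My=\rho Yg^{-1/2}(-\sin\varphi,\cos\varphi)+O(\tau Y),\qquad f=\rho^2Y^2g^{-1}(1+O(\tau)).$$

Put $\Delta\varphi=\varphi'-\varphi$. Equations (8), (9) and (11) give

$$\begin{aligned}
\Delta\varphi&=\eta\rho\,\omega\,g^{-1/2}\,(1+O(\tau)),\\
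\log(E/E')&=(1+\kappa)\,\eta\rho^3\omega\,g^{-5/2}\,\Delta\varphi\,(1+O(\tau)),\\
\log(H/H')&=(1-\kappa)\,\eta\rho\,\omega\,g^{-1/2}\,\Delta\varphi\,(1+O(\tau)).
\end{aligned}\tag{15}$$

In particular, $\log(E/E')\asymp\omega^2\asymp E/H$. Also, since $\mathcal X$ contains a disc about the origin and $\lambda X=O(\omega Y)$,

$$\epsilon=\max_{\tilde x\in\mathcal X}\langle\tilde x,My\rangle-\lambda\min_{\tilde y\in\mathcal Y}\langle x,M\tilde y\rangle\asymp Y.$$

Thus (12) holds for as long as the states are regular.

*Step 2: averaging over a lap.* Let $\kappa=0$. Divide the steps into consecutive *laps*, ending each lap as soon as $\varphi$ has advanced by at least $2\pi$.

While the states are regular, (15) shows that $\log E$ and $\log H$ change by $O(\tau)$ during any complete or partial lap. By (8), $\omega$ is constant within a lap up to a factor $1+O(\tau)$. The sums of $g^{-5/2}\Delta\varphi$ and $g^{-1/2}\Delta\varphi$ over a complete lap are Riemann sums of mesh $O(\tau)$, with an overshoot of $O(\tau)$. Since $\eta$ varies by a factor of at most $W^2$, every complete lap satisfies

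$$\frac{\text{decrease of }\log E}{\text{decrease of }\log H}\ \ge\ \frac{\gamma(\rho)}{W^2}(1-O(\tau))\ \ge\ \gamma'.\tag{16}$$

If $W=1$, this ratio equals $\gamma(\rho)(1+O(\tau))$.

Since $\gamma'>3$, neither $E/H^{\gamma'}$ nor $E/H^3$ increases over a complete lap. Within a lap, each changes by a factor $1+O(\tau)$. So each stays below twice its initial value.

If $\kappa=1$, then $H$ is constant and $E$ decreases, so the same bound on $E/H^3$ holds.

*Step 3: regularity persists.* Suppose that states $0,\dots,n$ are regular. By Lemma 3, $\|\xi_{n+1}\|\le\tau$, and $X$ and $Y$ change by factors $1+O(\tau)$ in the next step. So they remain positive, and (8) also holds at state $n+1$. Step 2 applies up to that state, and $H$ is nonincreasing. Hence

$$X_{n+1}^2\le X_0^2(1+O(\tau))\le\tfrac1{100},\qquad\theta_{n+1}^2\le2\theta_0^2(1+O(\tau))\le\tau^4.$$

State $n+1$ is therefore regular. By induction, all claims except the last are proved.

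*Step 4: the exact exponent.* Let $\kappa=0$ and $W=1$. By (12), $\log(E_n/E_{n+1})\gtrsim E_n$, so $E_n\to0$. Since also $\log(E_n/E_{n+1})\lesssim\omega_n^2\le X_n^2$, we have $\sum_nX_n^2=\infty$. Moreover,

$$\theta_n^2\asymp E_n/H_n^3=O\big(E_n^{1-3/\gamma'}\big)\to0.$$

For any $t>0$, inequality (10) thus gives, for large $n$,

$$\|\xi_{n+1}\|-t\le(1-b_0X_n^2)(\|\xi_n\|-t).$$

Hence $\xi_n\to0$, and the states are eventually $\tau'$-regular for every $\tau'>0$.

There are infinitely many laps, because $\log E_n\to-\infty$ while each lap changes $\log E$ by a bounded amount. Applying Step 2 with $\tau'$ shows that the ratio in (16) tends to $\gamma(\rho)$. Summing over laps gives $\log H_n/\log E_n\to1/\gamma(\rho)$. ∎

## References

W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: Local geometry versus regularity versus sharpness. *SIAM Journal on Optimization*, 2024.

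Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.

Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*, 2025. arXiv:2311.00676.

G. Farina, C. Kroer, and T. Sandholm. Online convex optimization for sequential decision processes and extensive-form games. *AAAI*, 2019.

A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 2012.

A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.

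A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

C.-W. Lee, C. Kroer, and H. Luo. Last-iterate convergence in extensive-form games. *NeurIPS*, 2021. arXiv:2106.14326.

B. Li and L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026.

F. J. Luque. Asymptotic convergence analysis of the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1984.

L. Meng et al. Efficient last-iterate convergence in solving games. arXiv:2308.11256, 2023.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021.

H. Ren, Y. Wu, S. Qi, J. Zhang, X. Sun, T. Ma, and X. Wang. Efficient last-iterate convergence in regret minimization via adaptive reward transformation. arXiv:2509.13653, 2025.

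R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

H. Rubin and P. Ungar. Motion under a strong constraining force. *Communications on Pure and Applied Mathematics*, 1957.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.
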